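\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\mathbf E}
\newcommand{\ot}{\otimes}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\SEPH}{\operatorname{SEP}_{\mathrm H}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\DH}{D_{\mathrm H}^{\mathrm{HS}}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\T}{^{\mathsf T}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
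\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Optimal Dimension-Free de Finetti Theorems\\ and the Cost of Euclidean Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeronimo, Wu, and Xu (2026) proved a bosonic de Finetti theorem with dimension-free Hilbert--Schmidt error $O(N^{-1/2})$. It gives semidefinite programs of size $d^{O(1/\epsilon^2)}$ that approximate the separable states to Hilbert--Schmidt error $\epsilon$. We determine how far these two exponents can be improved.

If the $N$-site bosonic state is PPT across every cut, the worst-case error over all dimensions is $\Theta(1/N)$, for every fixed marginal on at least two sites. More generally, for real forms of any fixed even degree $k\ge4$ and unit Frobenius norm, the worst-case error of level $N$ of the sum-of-squares hierarchy on the sphere is $\Theta(1/N)$. Two results on complexity accompany this rate.
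\begin{enumerate}
\item Every semidefinite relaxation of the separable states on $\C^d\ot\C^d$ with Hilbert--Schmidt error $\epsilon$ has size $2^{\Omega(\min\{d,1/\epsilon\})}$, once this minimum exceeds a constant. Size $d^{O(1/\epsilon)}$ suffices.
\item The Hilbert--Schmidt distance from a given state to the separable states can be computed to error $\epsilon$ in deterministic time $\operatorname{poly}(d)\,2^{\widetilde O(1/\epsilon)}$. So can the injective norm of a real tensor of fixed order and unit Frobenius norm. To our knowledge, all earlier exponents were at least quadratic in $1/\epsilon$.
\end{enumerate}
We also show that the two-site rate for exchangeable states, without PPT, is $\Theta(N^{-1/2})$. This answers a question of Jeronimo, Wu, and Xu.
\end{abstract}

\section{Introduction and main results}

\subsection{Background}

A finite de Finetti theorem bounds the distance from a marginal of a symmetric state to the mixtures of tensor powers. For classical sequences of length $N$, a fixed marginal has error $O(1/N)$ whatever the alphabet~\cite{DF80}. Quantum bounds in trace norm depend on the local dimension $d$~\cite{CKMR07}. Jeronimo, Wu, and Xu~\cite{JWX26} found the sharp bosonic dependence, $\sqrt d/N$. They also removed the dimension in Hilbert--Schmidt norm, where they obtained two-site error $\Theta(N^{-1/2})$. Miyamoto~\cite{Miy26} gave a dimension-independent bound for larger bosonic marginals.

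The Hilbert--Schmidt, or Euclidean, norm is the one in which separability testing was first shown to be hard~\cite{Gur03}. At constant accuracy the problem is now known to be easy. A quasipolynomial algorithm~\cite{BCY11} was followed by polynomial ones~\cite{Mal26,JWX26,BM26}. What remains is the dependence on the accuracy. The dimension-free guarantee of~\cite{JWX26} is time $d^{O(1/\epsilon^2)}$. The exponent $1/\epsilon^2$ also appears, up to a logarithm, in the net algorithm of Shi and Wu~\cite{SW15} and in the rank-one tensor approximation of de la Vega, Karpinski, Kannan, and Vempala~\cite{VKKV05}.

The natural way to strengthen a symmetric extension is to require positive partial transposes (PPT)~\cite{DPS04}. In fixed dimension, PPT is known to speed up convergence~\cite{NOP09,FF21}, and Zeiss and Berta~\cite{ZB26} recently classified the rates. The constants in these bounds grow with the dimension, so they do not improve the dimension-free rate.

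We show that PPT restores the classical rate $1/N$ in all dimensions at once. We also show that no other semidefinite constraints can lower the resulting exponent $1/\epsilon$.

\subsection{Our results}

We write $\norm{\cdot}_2$ for the Hilbert--Schmidt (Frobenius) norm of a matrix or tensor. The largest $\norm\cdot_2$-distance from a point of $\mathcal K$ to $\mathcal L$ is $\DH(\mathcal K,\mathcal L)$. Following~\cite{JWX26}, set
\[
 \SEPH^{(t)}(d):=\conv\{\proj u^{\ot t}:u\in\C^d,\ |u|=1\},
\]
and let $\SEP(d,d)$ be the bipartite separable states.

\subsubsection{The optimal dimension-free rate}

Let $\PPT_N^{(t)}(d)$ be the set of $t$-site marginals of states on $\Sym^N(\C^d)$ that are PPT across every cut. It contains $\SEPH^{(t)}(d)$.

\begin{theorem}[PPT de Finetti theorem; cf.\ Corollaries~\ref{cor:states} and~\ref{cor:rate-lower}]\label{thm:ppt}
For every $t\ge2$ there are $c_t,C_t>0$ such that, for all $N\ge t$,
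\[
 \frac{c_t}{N}\le\sup_{d}\ \DH\bigl(\PPT_N^{(t)}(d),\SEPH^{(t)}(d)\bigr)\le\frac{C_t}{N}.
\]
The lower bound holds already for some $d=O_t(N)$.
\end{theorem}

The upper bound is a special case of a statement about real forms. For $T\in(\R^d)^{\ot k}$ with $k$ even, let $h(T):=\max_{|x|=1}\ip T{x^{\ot k}}$. Let $\sos_N(T)\ge h(T)$ be its sum-of-squares relaxation of degree $2N$.

\begin{theorem}[Sum of squares on the sphere; cf.\ Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate-lower}]\label{thm:sos}
For every fixed even $k\ge4$ and all $N\ge k/2$,
\[
 \sup_d\ \sup_{\norm T_2\le1}\bigl\{\sos_N(T)-h(T)\bigr\}=\Theta_k(1/N).
\]
\end{theorem}

\subsubsection{Semidefinite size and algorithms}

A set has a \emph{lift of size $r$} if it is an affine image of an affine section of the cone of real $r\times r$ positive semidefinite matrices. An \emph{$\epsilon$-relaxation} of $\SEP(d,d)$ is a set $\mathcal K\supseteq\SEP(d,d)$ of Hermitian matrices with $\DH(\mathcal K,\SEP(d,d))\le\epsilon$.

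\begin{theorem}[Size of relaxations; cf.\ Theorem~\ref{thm:lower} and Corollary~\ref{cor:states}]\label{thm:size}
If $\min\{d,1/\epsilon\}$ exceeds a universal constant, every lift of an $\epsilon$-relaxation of $\SEP(d,d)$ has size $2^{\Omega(\min\{d,1/\epsilon\})}$. Some $\epsilon$-relaxation has a lift of size at most $\binom{4d+N}{N}$ with $N=O(1/\epsilon)$.
\end{theorem}

For $1/\epsilon\le d\le\epsilon^{-O(1)}$, the optimal size is therefore $2^{\widetilde\Theta(1/\epsilon)}$. Earlier lower bounds for separable states, in trace distance, are due to Harrow, Natarajan, and Wu~\cite{HNW19} and to Gharibian, Hecht, and Rudolph~\cite{GHR26}. The latter prove size $d^{\Omega(\min\{\epsilon^{-1/3},d^\theta\})}$ for each $\theta<2/7$.

For an algorithm, the dimension can be taken out of the exponential factor. Write $h_{\SEP}(M):=\max_{\sigma\in\SEP(d,d)}\Tr(M\sigma)$ and $\norm T_{\inj}:=\max_{|x_i|=1}\ip T{x_1\ot\cdots\ot x_k}$.

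\begin{theorem}[Algorithms; see Section~\ref{sec:alg}]\label{thm:alg}
Let $\epsilon\in(0,1]$. Given an explicit rational input, each of the following can be computed deterministically to additive error $\epsilon$:
\begin{enumerate}
\item $\norm T_{\inj}$, for $T\in(\R^d)^{\ot k}$ with $k$ fixed and $\norm T_2\le1$;
\item $h_{\SEP}(M)$, for Hermitian $M$ on $\C^d\ot\C^d$ whose traceless part has $\norm\cdot_2$-norm at most $1$;
\item the Hilbert--Schmidt distance from a state on $\C^d\ot\C^d$ to $\SEP(d,d)$.
\end{enumerate}
The running time is $2^{O(\epsilon^{-1}\log(2/\epsilon))}$ times a polynomial in the input size.
\end{theorem}

The lower bound in Theorem~\ref{thm:size} concerns relaxations whose feasible region does not depend on the objective. It is not a lower bound on arbitrary algorithms. We do not know whether the logarithm in Theorem~\ref{thm:alg} is needed, and we do not track the dependence of our constants on $t$ or $k$.

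\subsubsection{Exchangeable states}

Jeronimo, Wu, and Xu asked whether their dimension-free theorem holds for all permutation-invariant states. It does, at the same rate.

\begin{theorem}[Exchangeable states; see Section~\ref{sec:exch}]\label{thm:exch}
For $N\ge2$ and every permutation-invariant state $\rho_N$ on $(\C^d)^{\ot N}$, there is a random state $\sigma$ on $\C^d$ with
\[
 \norm{\rho_N^{(2)}-\E\,\sigma^{\ot2}}_2\le\frac4{\sqrt{N-1}}.
\]
The order $N^{-1/2}$ is optimal when $d$ may grow.
\end{theorem}

\subsection{Technical overview}

\paragraph{Matching two moments.}
Pretend that a sum-of-squares solution is a random unit vector $x$, and observe $y\approx\sqrt N x+g$ with Gaussian $g$. Given $y$, the deviation of $x$ from its mean has size $N^{-1/2}$ in each fixed direction. Rounding to the mean loses the second-order term of the objective. We instead round to a vector with almost the same mean and covariance. This needs the covariance to be positive semidefinite, which PPT guarantees. Terms of order four and higher then cost $O(1/N)$.

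Conditioning followed by covariance matching is a familiar scheme~\cite{BRS11}, and a pinning argument was recently used for Best Separable State~\cite{AHR26}. Our kernel is Reznick's~\cite{Rez95}, and our covariance estimate comes from stochastic localization~\cite{Eld20}.

\paragraph{The cubic term.}
Treated like the higher terms, the cubic term would cost $N^{-3/4}$. The main new step is a cancellation. The conditional third moment is, up to a small error, $1/N$ times the Hessian of the conditional mean as a function of $y$. The average Hessian of a function of a Gaussian is a Hermite coefficient. Its Frobenius norm is bounded by the $L^2$ norm of the function, with no dimension factor.

\paragraph{Cubic forms are also the obstruction.}
Every $T\in(\R^n)^{\ot3}$ satisfies $\norm T_2\le n\norm T_{\inj}$. Hilbert--Schmidt error $1/n$ thus approximates $\norm T_{\inj}$ within a constant factor. We show that this requires size $2^{\Omega(n)}$, by a low-degree likelihood calculation as in tensor PCA~\cite{KWB19}.

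The passage from low degree to semidefinite size goes back to Lee, Raghavendra, and Steurer~\cite{LRS15}, and was recently made exponentially strong~\cite{OAI26,KL26,BI26}. We use the principle that noise brings a positive matrix-valued function close to a positive polynomial of low degree; see~\cite[Theorem~3.4]{BI26}. We claim no novelty for this principle, and we prove the version we need.

\section{Preliminaries}

We write $|x|$ for the Euclidean norm of a vector. For a compact convex set $\mathcal L$, the distance from $X$ to $\mathcal L$ is
\begin{equation}\label{eq:dual}
 \max_{\norm M_2\le1}\Bigl\{\ip MX-\max_{Y\in\mathcal L}\ip MY\Bigr\}.
\end{equation}

\subsection{Pseudo-moments and PPT extensions}

A \emph{level-$N$ functional} on $\R^d$ is a linear functional $L$ on forms of degree $2N$ such that $L(|x|^{2N})=1$ and $L(p^2)\ge0$ for all forms $p$ of degree $N$. For even $k\le2N$, put
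\[
 L^{(k)}:=L\bigl(|x|^{2N-k}x^{\ot k}\bigr),\qquad \sos_N(T):=\max_L\ip T{L^{(k)}}.
\]
As a square matrix, $L^{(k)}$ is positive semidefinite with trace one. Hence $\norm{L^{(k)}}_2\le1$. The level-$N$ functionals have a lift of size $\binom{d+N-1}N$, given by their moment matrices.

The next fact is standard~\cite{DPS04,FF21}.

\begin{fact}[PPT states give functionals]\label{fact:ppt}
Let $\rho_N$ be a state on $\Sym^N(\C^d)$ that is PPT across every cut. There is a level-$N$ functional $L$ on $\C^d\cong\R^{2d}$ with $L(|u|^{2N-2t}\proj u^{\ot t})=\rho_N^{(t)}$ for all $t\le N$.
\end{fact}

\begin{proof}
Set $L(\proj u^{\ot N})=\rho_N$, and let $L$ vanish on monomials whose degrees in $u$ and $\bar u$ differ. Split a real form $p$ of degree $N$ into parts $p_j$ of bidegree $(j,N-j)$. Then $L(p^2)=\sum_jL(|p_j|^2)$. Each summand is a quadratic form of a partial transpose of $\rho_N$, so it is nonnegative.
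\end{proof}

\subsection{Semidefinite lifts}

We use the factorization theorem~\cite{GPT13} together with the rescaling theorem of Bri\"et, Dadush, and Pokutta~\cite{BDP15}.

\begin{fact}[Bounded factorizations]\label{fact:fac}
Let $\mathcal B$ have a lift of size $r-1$. Consider finitely many points $u\in\mathcal B$ and finitely many affine functions $\phi_s\ge0$ on $\mathcal B$, with $\phi_s(u)\le2$. Then there are $r\times r$ matrices $0\preceq Q(s)\preceq I$ and $0\preceq R(u)\preceq2rI$ with $\phi_s(u)=\Tr(Q(s)R(u))$.
\end{fact}

\section{Dimension-free upper bounds}

\begin{theorem}\label{thm:upper}
For every even $k\ge4$ there is $C_k$ such that, for all $d$, all $N\ge k/2$, and all $T\in(\R^d)^{\ot k}$,
\[
 \sos_N(T)\le h(T)+C_k\norm T_2/N.
\]
\end{theorem}

We may assume that $T$ is symmetric and $\norm T_2=1$. Put $f(x):=\ip T{x^{\ot k}}$ and $n:=2N$. The gap is at most $2$, so we may take $n$ larger than any constant depending on $k$. Implied constants in this section depend only on $k$.

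Fix a level-$N$ functional $L$. After mixing in an arbitrarily small multiple of the uniform measure, we may assume $L(p^2)>0$ for $p\ne0$. Point evaluations span the dual of the space of forms. So $L$ is integration against a finitely supported signed measure $\mu$ on the unit sphere, of total mass one.

We first condition $L$ on a noisy observation. We then bound the terms of order at least four, the cubic term, and the covariance. Finally we round.

\subsection{The conditioning channel}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Given a unit vector $x$, draw $w$ with density $\ip xw^n/(n-1)!!$ relative to $\gamma$. Thus $\tau:=\ip xw$ satisfies $\tau^2\sim\chi^2_{n+1}$, and the part of $w$ orthogonal to $x$ is an independent standard Gaussian. Fix $s\in[1,2]$, draw $g\sim\gamma$ independently, and set
\[
 z:=\frac{\sqrt n\,x}{\tau},\qquad y:=\alpha w+\beta g,\qquad
 \alpha^2:=\frac s{1+s},\quad\beta^2:=\frac1{1+s},\quad a:=\alpha\sqrt n.
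\]
Note that $a^2\ge n/2$. We write $\pE$ for the signed expectation over $x\sim\mu$, $w$, and $g$.

The marginal density of $w$ relative to $\gamma$ is $Z_0(w):=L(\ip xw^n)/(n-1)!!$, which is positive for $w\ne0$. Hence $w,g,y$ are honest random vectors, and we write $\E$ for their expectation. The density of $y$ relative to $\gamma$ is
\begin{equation}\label{eq:Z}
 Z(y):=\int Z_0(\alpha y+\beta g')\,d\gamma(g').
\end{equation}
For a polynomial $q$ of degree at most $n$, define
\[
 \pE_yq:=\frac1{(n-1)!!\,Z(y)}\int
 L\Bigl(\ip xw^n\,q\bigl(\sqrt n\,x/\ip xw\bigr)\Bigr)\Big|_{w=\alpha y+\beta g'}\,d\gamma(g').
\]
This is the conditional expectation given $y$, that is, $\pE[F(y)q(z)]=\E[F(y)\,\pE_yq]$. The polynomial $Z$ is bounded below by a positive number. So all functions of $y$ used below have polynomial growth, and all integrals converge absolutely.

The argument of $L$ above is a form of degree $n$ in $x$, and it is a square when $q$ is. Therefore $\pE_y1=1$ and $\pE_yq^2\ge0$ for $\deg q\le n/2$. In particular, $\pE_y$ and $\pE$ obey the Cauchy--Schwarz inequality. They also obey Jensen's inequality for even powers, since nonnegative univariate polynomials are sums of squares. Define
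\[
 M_j:=\pE_yz^{\ot j},\quad m:=M_1,\quad\xi:=z-m,\quad
 \Sigma:=\pE_y\xi\xi\T\succeq0,\quad K:=\pE_y\xi^{\ot3}.
\]

\begin{lemma}[Conditional moments]\label{lem:moments}
For fixed $i,j,p$,
\begin{equation}\label{eq:moments}
 \pE|z|^{2j}=1+O(1/n),\qquad \pE z^{\ot k}=(1+O(1/n))L^{(k)},\qquad
 \E\,\norm{\pE_y|z|^{2i}z^{\ot j}}_2^p=O(1).
\end{equation}
Moreover, with derivatives taken in $y$,
\begin{equation}\label{eq:derivs}
 \nabla\log Z=am,\qquad\nabla m=a(\Sigma-M_2/n),\qquad\nabla^2m=a^2(K+R/n),
\end{equation}
where $\E\norm R_2^p=O(1)$.
\end{lemma}

\begin{proof}
The law of $\tau$ does not depend on $x$, and $\E\tau^{-2j}=\prod_{i=1}^j(n+1-2i)^{-1}$. This gives the first two claims. The third follows from Jensen's inequality and $\norm{\pE_y|z|^{2i}z^{\ot j}}_2^2\le\pE_y|z|^{4i+2j}$.

Differentiating \eqref{eq:Z} gives
\[
 \frac{\nabla^jZ}Z=a^j\,\frac{n(n-1)\cdots(n-j+1)}{n^j}\,M_j.
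\]
The first three derivatives of $\log Z$ are obtained from the tensors $\nabla^jZ/Z$ in the same way as $m,\Sigma,K$ are obtained from the $M_j$. This proves \eqref{eq:derivs}, where $R$ is a bounded linear combination of $M_3$ and the symmetrization of $M_2\ot m$.
\end{proof}

Expanding $\xi=z-m$ in \eqref{eq:moments} shows that all fixed moments $\pE|\xi|^{2i}|m|^{2j}$ and $\E(\Tr\Sigma)^p$ are $O(1)$. We use this without further comment.

\subsection{Terms of order at least four}

Call $\eta$ a \emph{fluctuation} in either of two cases. In the first, $\eta=\xi$. In the second, $\eta=\sum_i\epsilon_iv_i$, where the $v_i$ are functions of $y$ with $\sum_iv_iv_i\T\preceq\Sigma$, and the $\epsilon_i$ are fresh independent signs or standard Gaussians.

\begin{lemma}\label{lem:high}
For every fluctuation $\eta$ and $4\le j\le k$,
\[
 \norm{\pE\,\eta^{\ot j}\ot m^{\ot(k-j)}}_2=O(1/n).
\]
\end{lemma}

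\begin{proof}
Primes denote an independent copy of the whole construction. The product of $\pE_y$ and $\pE_{y'}$ is nonnegative on squares of degree at most $n$ in each of $z,z'$, because its moment matrix is a Kronecker product. We first show that
\begin{equation}\label{eq:eight}
 \pE\ip\eta{\eta'}^8=O(n^{-4}).
\end{equation}

Put $e:=y-az$. Given $x$, we have $e=\theta x+g^\perp$. Here $g^\perp$ is a standard Gaussian in $x^\perp$, and it is independent of
\[
 \theta:=\alpha\,\frac{\tau^2-n}{\tau}+\beta\ip gx.
\]
Since $\E(\tau^2-n)^{16}=O(n^8)$ and $\E\tau^{-16}=O(n^{-8})$, we have $\E\theta^8=O(1)$. Consequently there are constants $b_i=O(1)$ such that, for all $v$,
\[
 \pE\ip ev^8=\sum_{i=0}^4b_i\,|v|^{8-2i}\ip{L^{(2i)}}{v^{\ot2i}}.
\]
For fixed $v$ this is $O(|v|^8)$. For $v=\xi'$ its expectation is $O(1)$, because $\norm{L^{(2i)}}_2\le1$ and $\norm{\pE|\xi|^{8-2i}\xi^{\ot2i}}_2^2\le\pE|\xi|^{16}$.

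In either case put $A:=\ip ev$ and $B:=\ip{\pE_ye}v$, so that $a\ip\xi v=B-A$. Convexity gives, for real $A$ and $B$,
\[
 (B-A)^8\le2^7(A^8+B^8)\le2^8A^8-2^{10}B^7(A-B).
\]
A nonnegative binary form is a sum of squares, so we may apply $\pE$ to the outer inequality. The last term vanishes, since $B$ does not involve $z$. Hence $a^8\,\pE\ip\xi v^8\le2^8\,\pE A^8$.

With $v=\xi'$ this is \eqref{eq:eight} for $\eta=\xi$. With $v$ fixed, it gives $\E(v\T\Sigma v)^4\le\pE\ip\xi v^8=O(|v|^8n^{-4})$. For the other fluctuations, Khintchine's inequality then gives
\[
 \E\ip\eta{\eta'}^8\le105\,\E(\eta'^{\mathsf T}\Sigma\eta')^4=O(n^{-4})\,\E|\eta'|^8=O(n^{-4}).
\]

The square of the norm in the lemma equals $\pE\ip\eta{\eta'}^4P$, where $P:=\ip\eta{\eta'}^{j-4}\ip m{m'}^{k-j}$. Also
\[
 \pE P^2=\norm{\pE\,\eta^{\ot2(j-4)}\ot m^{\ot2(k-j)}}_2^2\le\pE|\eta|^{4(j-4)}|m|^{4(k-j)}=O(1).
\]
By Cauchy--Schwarz and \eqref{eq:eight}, the squared norm is $O(n^{-2})$.
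\end{proof}

\subsection{The cubic term}

\begin{lemma}\label{lem:cubic}
We have $\E\ip T{K\ot m^{\ot(k-3)}}=O(1/n)$.
\end{lemma}

\begin{proof}
Let $F(y):=m^{\ot(k-2)}$. Two integrations by parts in $g$ give
\[
 \beta^2\,\E\ip T{\nabla^2F}=\E\ip T{F\ot(gg\T-I)}.
\]
Every symmetric matrix $S$ satisfies $\E\ip S{gg\T-I}^2=2\norm S_2^2$. Apply this to each matrix slice of $T$. By Cauchy--Schwarz, the right side is at most $(2\,\E\norm F_2^2)^{1/2}=O(1)$ in absolute value.

On the other hand, the product rule and \eqref{eq:derivs} give
\[
 \frac{\E\ip T{\nabla^2F}}{(k-2)a^2}
 =\E\ip T{K\ot m^{\ot(k-3)}}+(k-3)\,\E\ip T{\Sigma\ot\Sigma\ot m^{\ot(k-4)}}+O(1/n).
\]
The left side is $O(1/n)$. For the middle term on the right, take a Gaussian fluctuation $\eta$ with covariance $\Sigma$. Its conditional fourth moment is three times the symmetrization of $\Sigma\ot\Sigma$. So that term is $O(1/n)$ by Lemma~\ref{lem:high}.
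\end{proof}

\subsection{The covariance}

The preceding estimates hold for every $s\in[1,2]$. We now choose $s$. Define $W\succeq0$ by
\begin{equation}\label{eq:W}
 \phi\T W\phi=\norm{T(\phi,\cdot,\ldots,\cdot)}_2^2.
\end{equation}
Then $\Tr W=1$. Put $\Gamma:=\norm{W^{1/2}\Sigma}_2$.

\begin{lemma}\label{lem:cov}
For some $s\in[1,2]$, we have $\E\,\Gamma^2=O(n^{-2})$.
\end{lemma}

\begin{proof}
Let $V_s$ be the covariance of the honest vector $w$ given $y$, or equivalently given $\sqrt s\,w+g$. By \eqref{eq:Z}, $Z(y)$ is a constant multiple of $\int Z_0(w)\exp(-|w-\alpha y|^2/2\beta^2)\,dw$. Hence $\nabla^2\log Z=\alpha^2\beta^{-4}V_s-\alpha^2\beta^{-2}I$. Comparison with \eqref{eq:derivs} gives
\[
 n\Sigma=M_2+(1+s)^2V_s-(1+s)I,
 \qquad\text{so}\qquad
 n\Gamma\le\norm{M_2}_2+9\norm{W^{1/2}V_s}_2+3.
\]
We use the standard Gaussian-channel identity $\frac d{ds}\E V_s=-\E V_s^2$; see, e.g.,~\cite{Eld20}. Also $\E V_1\preceq I$, since $w+g$ estimates $w$ with error covariance $I$. Thus $\int_1^2\E\Tr(WV_s^2)\,ds\le\Tr W=1$. Choose $s$ for which the integrand is at most one.
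\end{proof}

\subsection{Bounding the integrality gap}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $s$ as in Lemma~\ref{lem:cov}, and let $A$ be the symmetric matrix $T(m,\ldots,m,\cdot,\cdot)$. Expand $f(m+\xi)$ in $\xi$. The linear term has mean zero, so Lemmas~\ref{lem:high} and~\ref{lem:cubic} give
\begin{equation}\label{eq:pseudo}
 \pE f(z)=\E\Bigl[f(m)+\tbinom k2\Tr(A\Sigma)\Bigr]+O(1/n).
\end{equation}

\emph{The rounded vector.} We remove one direction from $\Sigma$ so that the norm of the rounded vector is determined by $y$. Let $v:=\Sigma m/\sqrt{m\T\Sigma m}$, with $v:=0$ if $\Sigma m=0$. Then $\Sigma':=\Sigma-vv\T$ satisfies $0\preceq\Sigma'\preceq\Sigma$ and $\Sigma'm=0$. Write $\Sigma'=\sum_iv_iv_i\T$ with the $v_i$ orthogonal, and set
\[
 X:=m+\sum_i\epsilon_iv_i
\]
with independent random signs. Then $|X|^2=r-|v|^2$, where $r:=\pE_y|z|^2$. The odd terms in the expansion of $f(X)$ have mean zero, so Lemma~\ref{lem:high} gives
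\begin{equation}\label{eq:true}
 \E f(X)=\E\Bigl[f(m)+\tbinom k2\Tr(A\Sigma')\Bigr]+O(1/n).
\end{equation}

\emph{The removed direction.} We have $v=\Sigma^{1/2}v_0$ with $|v_0|\le1$, and \eqref{eq:W} gives $A^2\preceq|m|^{2(k-2)}W$. Therefore
\[
 |v\T Av|\le\norm{\Sigma^{1/2}A\Sigma^{1/2}}_2
 =\sqrt{\Tr(A\Sigma A\Sigma)}\le\norm{A\Sigma}_2\le|m|^{k-2}\,\Gamma.
\]
By Lemma~\ref{lem:cov}, this has expectation $O(1/n)$. Thus \eqref{eq:pseudo} and \eqref{eq:true} give $\pE f(z)=\E f(X)+O(1/n)$.

\emph{Normalization.} Write $h:=h(T)\in[-1,1]$. We claim that
\[
 f(X)\le h|X|^k\le h\,r^{k/2}+\tfrac k2\,r^{k/2-1}\,\Gamma.
\]
This is clear for $h\ge0$. If $h<0$, then $|f(\phi)|\ge|h|$ for all unit $\phi$, so $W\succeq h^2I$. Hence $|h||v|^2\le|h|\norm\Sigma_2\le\Gamma$, and the claim follows from $|X|^k\ge r^{k/2}-\frac k2r^{k/2-1}|v|^2$.

By \eqref{eq:moments}, $\E(r-1)=O(1/n)$ and $\E(r-1)^{2p}\le\pE(|z|^2-1)^{2p}=O(1/n)$ for fixed $p\ge1$. Taylor expansion at $r=1$ gives $\E r^{k/2}=1+O(1/n)$. It follows that $\E f(X)\le h+O(1/n)$. Finally, $\pE f(z)=\ip T{L^{(k)}}+O(1/n)$ by \eqref{eq:moments}.
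\end{proof}

\subsection{From forms to states}

For bipartite states we use the direct-sum embedding of~\cite{JWX26}. View $x\in\R^{4d}$ as a pair $(a,b)\in\C^d\oplus\C^d$. Let $\Psi$ be the linear map on symmetric tensors that sends $x^{\ot4}$ to the traceless part of $4\proj{a\ot b}$. It has operator norm at most $16$. Since $4|a|^2|b|^2\le|x|^4$ and $I/d^2$ is separable,
\begin{equation}\label{eq:Psi}
 \Psi\bigl(\conv\{x^{\ot4}:|x|=1\}\bigr)=\Psi\bigl(\conv\{x^{\ot4}:|x|\le1\}\bigr)=\SEP(d,d)-I/d^2.
\end{equation}

\begin{corollary}\label{cor:states}
The upper bounds in Theorems~\ref{thm:ppt} and~\ref{thm:size} hold.
\end{corollary}

\begin{proof}
For Hermitian $M$ on $(\C^d)^{\ot t}$, the function $\Tr(M\proj u^{\ot t})$ is a real form of degree $2t$ on $\R^{2d}$. It is represented by a tensor of norm at most $2^t\norm M_2$. Fact~\ref{fact:ppt}, Theorem~\ref{thm:upper}, and \eqref{eq:dual} now give the upper bound in Theorem~\ref{thm:ppt}.

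By Theorem~\ref{thm:upper} and \eqref{eq:dual}, every $L^{(4)}$ is within $C_4/N$ of $\conv\{x^{\ot4}:|x|=1\}$. By \eqref{eq:Psi}, the matrices $I/d^2+\Psi(L^{(4)})$ form a $(16C_4/N)$-relaxation of $\SEP(d,d)$.
\end{proof}

\section{Lower bounds}

Let $\SEP^{(t)}(d)$ be the fully separable states on $(\C^d)^{\ot t}$. For $t=2$, the next theorem contains the lower bound in Theorem~\ref{thm:size}.

\begin{theorem}\label{thm:lower}
For every $t\ge2$ there are $c,n_0>0$ with the following property. Suppose that $\min\{d,1/\epsilon\}\ge n_0$, that $\mathcal K\supseteq\SEPH^{(t)}(d)$, and that $\DH(\mathcal K,\SEP^{(t)}(d))\le\epsilon$. Then every lift of $\mathcal K$ has size at least $\exp(c\min\{d,1/\epsilon\})$.
\end{theorem}

We first prove the approximation lemma, then apply it to trilinear forms, and finally embed these forms into states.

\subsection{Positive low-degree approximation}

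For a matrix-valued function $F$ on $\{\pm1\}^m$, write $\widehat F(S)$ for its Fourier coefficients. The noise operator $\mathsf N_\nu$ multiplies $\widehat F(S)$ by $\nu^{|S|}$. Expectations over the cube are uniform.

\begin{lemma}\label{lem:approx}
Let $1\le D\le m$, let $b:=\log(30m/D)$, and let $0<\nu\le(3e^8\sqrt b)^{-1}$. Let $Q$ be an $r\times r$ matrix-valued function on $\{\pm1\}^m$ with $0\preceq Q\preceq I$. There is a function $P\succeq0$ of degree at most $2D$ with
\[
 \bigl(\E\norm{\mathsf N_\nu Q-P}_2^2\bigr)^{1/2}\le3re^{-5D/2}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda:=e^4$, $q:=1/(b-1)\in(0,1)$, and $p:=1+q$. We construct a rectangular matrix-valued function $G$ such that
\begin{equation}\label{eq:G}
 GG\T=\mathsf N_\nu Q,\qquad
 \Tr\Bigl(\sum_S\Lambda^{2|S|}\widehat G(S)\T\widehat G(S)\Bigr)^p\le\E\Tr Q^p.
\end{equation}
With $\nu$ and $p$ fixed, the construction works for any number of bits and any $Q\succeq0$ of any size. It proceeds one bit at a time, like the proof of matrix hypercontractivity~\cite{BRW08}.

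\emph{One bit.} Write $Q(\pm1)=A\pm B$. After restricting to the range of $A$, we may assume $A\succ0$. Set
\[
 P_\pm:=A\pm\nu B,\qquad G_0:=\tfrac12(P_+^{1/2}+P_-^{1/2}),\qquad G_1:=\tfrac12(P_+^{1/2}-P_-^{1/2}).
\]
Then $G_0^2+G_1^2=A$. The matrix $A':=G_0^2+\Lambda^2G_1^2$ satisfies $A'\preceq\Lambda^2A\preceq2\Lambda^2P_+$. Convexity of $X\mapsto\Tr X^p$ and operator monotonicity of $X\mapsto X^q$ give
\begin{equation}\label{eq:cost}
 \Tr A'^p-\Tr A^p\le p\Tr\bigl(A'^q(A'-A)\bigr)\le2\Lambda^4p\Tr(P_+^qG_1^2).
\end{equation}

Let $\Delta(u):=\frac12\Tr\bigl((A+uB)^p+(A-uB)^p\bigr)-\Tr A^p$. For $x,y>0$,
\[
 (x^q-y^q)(x-y)\ge q\max\{x,y\}^{q-1}(x-y)^2\ge q\,x^q(\sqrt x-\sqrt y)^2.
\]
Expanding in eigenbases of $P_+$ and $P_-$, we obtain
\begin{equation}\label{eq:gain}
 \nu\Delta'(\nu)=\tfrac p4\Tr\bigl((P_+^q-P_-^q)(P_+-P_-)\bigr)\ge pq\Tr(P_+^qG_1^2).
\end{equation}
Next use $x^q=c_q\int_0^\infty\bigl(1-\frac v{x+v}\bigr)v^{q-1}dv$ with $c_q>0$. With $C_v:=(A+v)^{-1/2}B(A+v)^{-1/2}$, it gives
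\[
 \frac{\Delta'(u)}u=p\,c_q\int_0^\infty\Tr\bigl(C_v^2(I-u^2C_v^2)^{-1}\bigr)v^q\,dv.
\]
This is nonnegative and nondecreasing on $(0,1)$. Since $\nu\le1/2$, we get $\Delta(1)\ge\frac38\Delta'(\nu)/\nu$. Together with \eqref{eq:cost} and \eqref{eq:gain}, this yields
\[
 \Tr A'^p-\Tr A^p\le\frac{16\Lambda^4\nu^2}{3q}\,\Delta(1)\le\Delta(1).
\]
That is, $\Tr A'^p\le\E\Tr Q^p$.

\emph{Induction.} For zero bits, take $G=Q^{1/2}$. Otherwise write $s=(s',s_m)$, and apply the one-bit step for each fixed $s'$. Put
\[
 H(s'):=\begin{pmatrix}G_0\\\Lambda G_1\end{pmatrix},\qquad
 \widetilde Q:=HH\T,\qquad J(s_m):=\begin{pmatrix}I&s_m\Lambda^{-1}I\end{pmatrix}.
\]
Since $H\T H=A'$, we have $\E\Tr\widetilde Q^p\le\E\Tr Q^p$. Also $J\widetilde QJ\T$ is $Q$ with noise applied to the last bit. Let $\widetilde G(s')$ satisfy \eqref{eq:G} for $\widetilde Q$, and set $G:=J\widetilde G$. Then $GG\T=\mathsf N_\nu Q$. The weighted sum in \eqref{eq:G} is the same for $G$ as for $\widetilde G$. This proves \eqref{eq:G}.

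\emph{Truncation.} Stack the blocks $\Lambda^{|S|}\widehat G(S)$ into one tall matrix $\mathbf G$. Then $\Tr(\mathbf G\mathbf G\T)^p\le r$. Apply H\"older's inequality, with exponents $p$ and $b$, to the $r\binom mj$ rows with $|S|=j$. For $j\ge D$ it gives
\[
 \sum_{|S|=j}\norm{\widehat G(S)}_2^2\le\Lambda^{-2j}\,r\binom mj^{1/b}\le re^{-7j}.
\]
Let $G_>$ be the part of $G$ of degree greater than $D$. Bonami's inequality~\cite{OD14}, applied entrywise, and Minkowski's inequality give
\[
 \bigl(\E\norm{G_>}_2^4\bigr)^{1/2}\le\sum_{j>D}3^jre^{-7j}\le re^{-5D}.
\]
Take $P:=(G-G_>)(G-G_>)\T$. As $GG\T\preceq I$, we have $\norm{GG\T-P}_2\le2\norm{G_>}_2+\norm{G_>}_2^2$ pointwise. The lemma follows.
\end{proof}

\subsection{Trilinear forms}

\begin{proposition}\label{prop:tri}
For every $\kappa\ge1$ there is $c>0$ such that the following holds for all large $n$. Let $\mathcal B\subseteq(\R^n)^{\ot3}$ contain $x^{\ot3}$ for every unit vector $x$. Suppose that $\ip TB\le\kappa\norm T_{\inj}$ for all $T$ and all $B\in\mathcal B$. Then every lift of $\mathcal B$ has size at least $e^{cn}$.
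\end{proposition}

\begin{proof}
Fix $\eta>0$ small in terms of $\kappa$, and let $n$ be large in terms of $\eta$. Set
\[
 m:=\lceil\eta^{-8}n\rceil,\qquad D:=\lceil\eta^5n\rceil,\qquad\nu:=\eta^{1/8},\qquad\theta:=\eta^{-1/4}\sqrt{n/m}<1.
\]
These values satisfy the hypothesis of Lemma~\ref{lem:approx}.

\emph{The instances.} A random choice gives $\lceil e^{\eta^4n}\rceil$ unit vectors with pairwise inner products at most $3\eta^2$ in absolute value. Let $U$ be the set of their tensor cubes. Distinct $u,u'\in U$ satisfy $|\ip u{u'}|\le27\eta^6$.

Let $A_1,\ldots,A_m\in(\R^n)^{\ot3}$ have independent standard Gaussian entries. For $s\in\{\pm1\}^m$ and $u\in U$, put
\[
 T(s):=m^{-1/2}\sum_js_jA_j,\qquad b_j(u):=\operatorname{sign}\ip{A_j}u.
\]
With probability tending to one, the following hold for a universal constant $C_0$.
\begin{enumerate}
\item[(a)] $m/2\le\sum_j|\ip{A_j}u|\le m$ for all $u\in U$.
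\item[(b)] $|\ip{b(u)}{b(u')}|\le30\eta^6m$ for all distinct $u,u'\in U$.
\item[(c)] $\norm{T(s)}_{\inj}\le C_0\sqrt n$ for all but an $e^{-n}$ fraction of the $s$.
\end{enumerate}
Indeed, (a) fails for a given $u$ with probability at most $2e^{-m/50}$, by Gaussian concentration. In (b), each summand has mean $\frac2\pi\arcsin\ip u{u'}$, of absolute value at most $27\eta^6$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-9\eta^4n/2}$. For (c), each $T(s)$ is a standard Gaussian tensor. A net argument bounds its failure probability by $e^{-2n}$, and Markov's inequality applies. Fix tensors satisfying (a)--(c).

Suppose $\mathcal B$ has a lift of size $r-1$, and put $\lambda:=\kappa C_0\sqrt n$. Let $\phi_s(u):=1-\ip{T(s)}u/\lambda$ if $s$ obeys the bound in (c), and $\phi_s:=0$ otherwise. Fact~\ref{fact:fac} gives $\phi_s(u)=\Tr(Q(s)R(u))$ for $u\in U$.

\emph{The planted densities.} Let $\ell_u(s):=\prod_j(1+\theta b_j(u)s_j)\ge0$, and let $\bar\ell_u$ be its part of degree at most $2D$. Since $\theta^2m=\eta^{-1/2}n$,
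\[
 \E\bar\ell_u^2\le\sum_{j\le2D}\frac{(\theta^2m)^j}{j!}\le\Bigl(\frac{e\theta^2m}{2D}\Bigr)^{2D}\le|U|.
\]
For $u\ne u'$, the number $\E\bar\ell_u\bar\ell_{u'}$ is the sum of the first $2D+1$ coefficients of the polynomial $\prod_j(1+\omega\theta^2b_j(u)b_j(u'))$ in $\omega$. Use (b) and $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. On $|\omega|=1$, the polynomial has modulus at most
\[
 \exp\bigl(30\eta^{11/2}n+\eta^7n/2\bigr)\le e^D.
\]
Cauchy's estimate gives $|\E\bar\ell_u\bar\ell_{u'}|\le(2D+1)e^D$. Hence $\mathcal R(s):=|U|^{-1}\sum_u\bar\ell_u(s)R(u)$ satisfies
\begin{equation}\label{eq:R}
 \E\norm{\mathcal R}_2^2\le4r^3\bigl(1+(2D+1)e^D\bigr)\le r^3e^{2D}.
\end{equation}

\emph{Comparing two pairings.} Let $P$ be given by Lemma~\ref{lem:approx} for $Q$. Since $P$ has degree at most $2D$, we may replace $\bar\ell_u$ by $\ell_u$ in $\E\Tr(\mathcal RP)$. Therefore
\[
 \E\Tr(\mathcal RP)\ge0.
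\]
On the other hand, (a) gives, for each $u$,
\[
 \E\Bigl[\bar\ell_u\cdot\mathsf N_\nu\bigl(1-\ip{T(\cdot)}u/\lambda\bigr)\Bigr]
 =1-\frac{\nu\theta}{\lambda\sqrt m}\sum_j|\ip{A_j}u|
 \le1-\frac{\eta^{-1/8}}{2\kappa C_0}\le-2.
\]
Again by (a), $|\ip{T(s)}u|\le\sqrt m$ for all $s$. So replacing $1-\ip{T(s)}u/\lambda$ by $\phi_s(u)$ changes the left side by at most $|U|^{1/2}(1+\sqrt m/\lambda)e^{-n/2}=o(1)$. Averaging over $u$ gives
\[
 \E\Tr(\mathcal R\,\mathsf N_\nu Q)\le-1.
\]
Cauchy--Schwarz, \eqref{eq:R}, and Lemma~\ref{lem:approx} now imply $1\le r^{3/2}e^D\cdot3re^{-5D/2}$. Thus $r-1\ge e^{D/2}$ for large $n$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n:=\lfloor\min\{(d-1)/3,1/\epsilon\}\rfloor$, and number the basis of $\C^d$ from $0$. For $i,j,l\in\{1,\ldots,n\}$, define
\[
 \Phi(X)_{ijl}:=4^t\operatorname{Re}\,\langle0,i,0,\ldots,0|\,X\,|n+j,2n+l,0,\ldots,0\rangle.
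\]
Then $\norm{\Phi(X)}_2\le4^t\norm X_2$. For a unit $x\in\R^n$ and $u=\frac12(1,x,x,x,0,\ldots,0)$, we have $\Phi(\proj u^{\ot t})=x^{\ot3}$.

For a pure product state $\sigma$, the tensor $4^{-t}\Phi(\sigma)$ is the real part of a product of three complex vectors of norm at most one. Splitting them into real and imaginary parts gives $\ip T{\Phi(\sigma)}\le4^t2^{3/2}\norm T_{\inj}$. By convexity this holds on $\SEP^{(t)}(d)$.

Each of the $n^2$ fibers of $T$ has norm at most $\norm T_{\inj}$, so $\norm T_2\le n\norm T_{\inj}$. For $X\in\mathcal K$ we obtain
\[
 \ip T{\Phi(X)}\le4^t(2^{3/2}+\epsilon n)\norm T_{\inj}\le4^{t+1}\norm T_{\inj}.
\]
A lift of $\mathcal K$ is also a lift of $\Phi(\mathcal K)$. Apply Proposition~\ref{prop:tri} with $\kappa=4^{t+1}$.
\end{proof}

\begin{corollary}\label{cor:rate-lower}
The lower bounds in Theorems~\ref{thm:ppt} and~\ref{thm:sos} hold.
\end{corollary}

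\begin{proof}
The transpose of a bosonic state on $j$ sites is supported on $\Sym^j(\C^d)\ot\Sym^{N-j}(\C^d)$. These spaces have total dimension $\binom{2d+N-1}N$ as $j$ ranges from $0$ to $N$. So $\PPT_N^{(t)}(d)$ has a real lift of twice that size.

Take $d=\kappa N$, with $\kappa$ a large integer depending on $t$. The size is at most $2(e(2\kappa+1))^N<e^{cd}$. By Theorem~\ref{thm:lower} with $\epsilon=1/d$, some state in $\PPT_N^{(t)}(d)$ is at distance more than $1/(\kappa N)$ from all fully separable states. This proves the lower bound in Theorem~\ref{thm:ppt}.

A witness from \eqref{eq:dual} for this state is a real form of degree $2t$ and norm at most $2^t$. By Fact~\ref{fact:ppt}, its level-$N$ gap exceeds $1/(\kappa N)$. Taking $t=k/2$ proves the lower bound in Theorem~\ref{thm:sos}.
\end{proof}

\section{Hilbert--Schmidt separability algorithms}\label{sec:alg}

Let $\mathcal C_k:=\conv\{x^{\ot k}:x\in\R^d,\ |x|\le1\}$. We combine Theorem~\ref{thm:upper} with spectral truncation, a step also used in~\cite{SW15,JWX26}.

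\begin{proposition}[Approximate linear optimization]\label{prop:oracle}
Fix an even $k\ge4$. Given a rational symmetric $T$ with $\norm T_2\le1$, one can compute, in the time stated in Theorem~\ref{thm:alg}, a symmetric tensor $X$ within distance $O(\epsilon)$ of $\mathcal C_k$ such that
\[
 \ip TX\ge\max_{Y\in\mathcal C_k}\ip TY-O(\epsilon).
\]
\end{proposition}

\begin{proof}
Let $P$ project onto the eigenvectors of $W$, defined in \eqref{eq:W}, with eigenvalue above $\epsilon^2$. Its rank is at most $\epsilon^{-2}$. For $|x|\le1$, replace $x$ by $Px$ in one slot of $T$ at a time. Each replacement changes the value by at most $\epsilon$, so $|f(x)-f(Px)|\le k\epsilon$.

Regard $f$ as a form on $\operatorname{range}(P)\oplus\R$ that ignores the last coordinate. Its maximum on the sphere is the maximum of $f$ on the unit ball of $\operatorname{range}(P)$. Solve the level-$N$ relaxation with $N=k+\lceil1/\epsilon\rceil$. Let $X$ be the resulting $L^{(k)}$ with the last coordinate deleted. It has the claimed value. By Theorem~\ref{thm:upper} and \eqref{eq:dual}, it is within $O(\epsilon)$ of $\mathcal C_k$.

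The moment matrix has size at most $\binom{\lceil\epsilon^{-2}\rceil+N}N=2^{O(\epsilon^{-1}\log(2/\epsilon))}$. The feasible set is bounded, and the uniform measure is an explicit strictly feasible point. So the ellipsoid method runs in time polynomial in this size and the input size. The argument uses only the rank of $P$ and the bound on $W$ off its range. An eigendecomposition to precision $\operatorname{poly}(\epsilon/d)$ therefore suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to reach error $O(\epsilon)$. For part~1, we append one-dimensional factors to make $k$ even and at least $4$. By the inequality of arithmetic and geometric means, $\norm T_{\inj}$ is the maximum of the form $k^{k/2}\ip T{x_1\ot\cdots\ot x_k}$ on the unit ball of the direct sum of the factors. Apply Proposition~\ref{prop:oracle}.

For part~2, \eqref{eq:Psi} gives $h_{\SEP}(M)=\Tr M/d^2+\max_{Y\in\mathcal C_4}\ip{\Psi^*M}Y$, where $\mathcal C_4$ is taken over $\R^{4d}$. Proposition~\ref{prop:oracle} applies again.

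For part~3, put $\rho_0:=\rho-I/d^2$. The distance is the maximum over $\norm M_2\le1$ of
\[
 \varphi(M):=\ip M{\rho_0}-\max_{Y\in\mathcal C_4}\ip M{\Psi Y}.
\]
Given $M_j$, Proposition~\ref{prop:oracle} yields $X_j$. The matrix $G_j:=\rho_0-\Psi X_j$ has norm $O(1)$ and satisfies
\[
 \varphi(M_j)=\ip{M_j}{G_j}+O(\epsilon),\qquad
 \varphi(M)\le\ip M{G_j}+O(\epsilon)\quad\text{for all }\norm M_2\le1.
\]
Run projected gradient ascent on the unit ball, with gradients $G_j$ and step size $\epsilon$, for $\lceil\epsilon^{-2}\rceil$ steps. Its average regret is $O(\epsilon)$~\cite{Zin03}. The average of the numbers $\ip{M_j}{G_j}$ is therefore $\max\varphi+O(\epsilon)$.
\end{proof}

\section{Exchangeable states}\label{sec:exch}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Let $\gamma$ now be the standard Gaussian measure on $\C^d$. Measure a site with the POVM $\proj y\,d\gamma(y)$, and record the usual linear estimator $Y:=\proj y-I$. Wick's formula gives, for every operator $X$, state $\omega$, and Hermitian $A$,
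\[
 \int Y\,\langle y|X|y\rangle\,d\gamma=X,\qquad
 \int(\Tr AY)^2\langle y|\omega|y\rangle\,d\gamma=\Tr A^2+2\Tr(\omega A^2)\le3\norm A_2^2.
\]

Let $n:=\lfloor N/2\rfloor$. Measure the first $n$ sites, and let $\bar Y$ be the average of their estimators. All remaining sites have the same conditional state, which we call $\sigma$. Now measure the next $n$ sites, with average $\bar Y'$. The first identity gives
\[
 \E\,\bar Y\ot\sigma=\rho_N^{(2)},\qquad\E\,\bar Y'\ot\sigma=\E\,\sigma\ot\sigma.
\]

The $2n$ variables $a_i:=\Tr AY_i$ are exchangeable, with $\E a_1^2\le3\norm A_2^2$ and $|\E a_1a_2|=|\Tr(\rho_N^{(2)}A\ot A)|\le\norm A_2^2$. Hence
\[
 \E\bigl(\Tr A(\bar Y-\bar Y')\bigr)^2=\tfrac2n(\E a_1^2-\E a_1a_2)\le\tfrac8n\norm A_2^2.
\]
Write a Hermitian $M$ with $\norm M_2=1$ as $\sum_iA_i\ot B_i$, where the $B_i$ are orthonormal Hermitian matrices. Then $\sum_i\norm{A_i}_2^2=1$ and $\sum_i(\Tr B_i\sigma)^2\le1$. By Cauchy--Schwarz,
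\[
 \Tr M\bigl(\rho_N^{(2)}-\E\,\sigma^{\ot2}\bigr)
 =\E\sum_i\Tr A_i(\bar Y-\bar Y')\,\Tr B_i\sigma\le\sqrt{8/n}\le\frac4{\sqrt{N-1}}.
\]

For optimality, the bosonic pair states in~\cite[Appendix~B.2]{JWX26} are exchangeable. It is shown there that their two-site marginals are at distance $\Omega(N^{-1/2})$ from all separable states.
\end{proof}

\end{document}
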